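# Learning Optimal Treatment Regimes with an Instrumental Variable under Additively Confounded Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cui, Guo, Li, Tanser and Xiang showed that a binary instrument identifies the optimal treatment regime for a censored survival time when there is no unmeasured common effect modifier and censoring is independent of the unmeasured confounder. We keep their instrumental assumptions and add two unknown bounded terms to the censoring hazard, one in the treatment and one in the confounder. Suppose that the confounder moves this hazard by at most $\sigma$ up to the horizon $h$, and that an observable positivity and monotonicity condition holds. We compute censoring weights from instrument contrasts and rescale time by a hyperbolic sine. The resulting score weights each component of the treatment effect by a factor between $e^{-\sigma h}$ and $e^{\sigma h}$. It identifies the globally optimal regime if, given the covariates, benefit exceeds harm, or harm exceeds benefit, by a factor greater than $e^{2\sigma h}$. If only one of the two is present, its regret is within a factor $e^{2\sigma h}$ of the best in any policy class. No method can improve these constants in the worst case. The earlier theorem is the case in which the added terms vanish.

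*Key words and phrases:* Dependent censoring, imperfect compliance, instrumental variable, optimal treatment regimes, survival data, unmeasured confounding.

## 1. Introduction

An optimal treatment regime (OTR) gives each patient the treatment with the best expected outcome for his or her covariates. The theory of learning such regimes is well developed (Qian and Murphy, 2011; Zhao et al., 2012; Kitagawa and Tetenov, 2018; Athey and Wager, 2021). In a survival study, however, patients may refuse the assigned treatment, and they may leave before their outcome is known. The same unrecorded state of health often lies behind both decisions. A method that allows this state to confound treatment should therefore also allow it to affect censoring.

Zhao et al. (2015) learned regimes from censored data without unmeasured confounding. For uncensored outcomes, Cui and Tchetgen Tchetgen (2021b) and Qiu et al. (2021) handled confounding with an instrumental variable (IV). Han (2021) and Cui and Tchetgen Tchetgen (2021a) gave conditions under which the Wald ratio has the correct sign. Xia et al. (2022) addressed confounding and censoring together, as did Cui, Guo, Li, Tanser and Xiang (preprint; henceforth Cui et al.). The main theorem of Cui et al. identifies the best regime in any class by weighted classification. Both papers assume that censoring is ignorable given observed variables, and Cui et al. leave its dependence on the confounder as an open problem.

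Other work on dependent censoring uses further structure. Martinussen et al. (2017) let censoring depend on the confounder in a model whose hazard difference does not; Martinussen and Vansteelandt (2020) extend that model to competing risks. Crommen et al. (2024, 2025) use parametric or copula models, and Ying (2024) uses proxies. Without an instrument, Lo and Wilke (2017) study the sign of an effect under an invariant copula, and Wang et al. (2025) bound conditional effects. DiRienzo and Lagakos (2001) give conditions under which tests of no effect remain valid when censoring depends on omitted covariates. Validity under the null does not ensure that a nonzero effect receives the right sign, which is what a regime requires.

In this paper, we enlarge the censoring model of Cui et al. by adding an unknown treatment term and an unknown confounder term to the hazard. No proxy, copula or model for the survival time is used. We change their classification weight in two ways: the censoring curve is computed from contrasts between the instrument arms, and the follow-up time $Y$ is replaced by
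$$\psi_\sigma(Y)=\frac{\sinh(\sigma h)-\sinh\{\sigma(h-Y)\}}{\sigma},\qquad \psi_0(Y)=Y. \tag{1.1}$$
Here $h$ is the horizon and $\sigma$ bounds the influence of the confounder on the censoring hazard. Under an observable regularity condition, confounded censoring then only reweights the treatment effect by positive, bounded factors. When the added terms vanish, we recover the theorem of Cui et al. When the instrument acts in one direction and the latent survival curves are ordered, the global OTR is identified even if $\sigma$ is unknown.

We also compare the new weight with the existing one. For every $\sigma>0$, ordinary censoring weights can recommend a treatment that only does harm. With contrast weights and the original time scale, this can happen exactly when $\sigma h>1$. Up to a constant multiple, (1.1) is the only smooth increasing scale that attains our bounds. The worst-case constants cannot be improved by any method, so exact identification in every policy class is impossible once $\sigma>0$.

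Section 2 presents the model, the main theorem and a doubly robust version. Section 3 contains the comparison, Section 4 establishes optimality, and Section 5 discusses limitations. Proofs are in the Supplementary Material that follows.

## 2. Methodology

### 2.1 OTR and value function framework

Let $X$ be the covariates, $Z\in\{-1,1\}$ the instrument, $A\in\{-1,1\}$ the treatment taken, and $U$ an unmeasured confounder of any dimension. Let $T_{z,a}\in(0,h]$ be the potential survival time truncated at $h$, and let $T=T_{Z,A}$. For a censoring time $C\in(0,\infty]$, we observe $(X,Z,A,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=\mathbb 1(T\le C)$. Define
$$\tilde\delta(X,U)=\Pr(A=1\mid Z=1,X,U)-\Pr(A=1\mid Z=-1,X,U),$$
and let $\delta(X)$ be the same difference without conditioning on $U$.

**Assumption 1.** *(Valid IV)* For $z,a=\pm1$, $T_{z,a}=T_a$ and $T_a\perp\!\!\!\perp(Z,A)\mid X,U$. Moreover, $Z\perp\!\!\!\perp U\mid X$, and almost surely $0<\Pr(Z=1\mid X)<1$ and $\delta(X)\neq0$.

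**Assumption 2.** *(No unmeasured common effect modifier)* $\mathrm{Cov}\{\tilde\delta(X,U),\mathbb E(T_1-T_{-1}\mid X,U)\mid X\}=0$ almost surely.

These are Assumptions 2–7 of Cui et al., with relevance stated in the form that their weights require. As is implicit there, classification weights are taken to be integrable. This holds if $\mathbb E|\delta(X)|^{-1}<\infty$.

A regime $d$ maps covariates to $\{-1,1\}$ and has value $V(d)=\mathbb E\{T_{d(X)}\}$. Put $\tau(X)=\mathbb E(T_1-T_{-1}\mid X)$. A global OTR $d^*$ agrees with $\operatorname{sign}\tau$ wherever $\tau\ne0$. The regret of $d$ is $\mathrm{Reg}(d)=V(d^*)-V(d)$.

Write
$$S_a(t\mid X,U)=\Pr(T_a>t\mid X,U),\qquad \gamma=S_1-S_{-1},\qquad q=\tilde\delta/\delta .$$
The compliance-weighted benefit and harm of treatment are
$$B_\pm(X)=\mathbb E\Big[\int_0^h\max\{\pm q(X,U)\gamma(t\mid X,U),0\}\,dt\ \Big|\ X\Big].$$
Assumption 2 says precisely that $\tau=B_+-B_-$.

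### 2.2 Learning OTR with imperfect compliance and confounded censoring

Cui et al. assume that $C\perp\!\!\!\perp(T,U)\mid X,A,Z$ and that $S_C(t\mid X,A,Z)=\Pr(C>t\mid X,A,Z)$ is bounded away from zero on $[0,h]$. Their Theorem 1 states that, for every class $\mathcal D$,
$$\arg\max_{d\in\mathcal D}V(d)=\arg\max_{d\in\mathcal D}\mathbb E\left[\frac{ZA\Delta Y\,\mathbb 1\{A=d(X)\}}{S_C(Y\mid X,A,Z)\,\delta(X)\Pr(Z\mid X)}\right]. \tag{2.1}$$
If $T$ and $C$ can tie, $S_C(Y\mid\cdot)$ is to be read as a left limit. We work in the following larger model.

**Assumption 3.** *(Additively confounded censoring)* $C\perp\!\!\!\perp T\mid X,A,Z,U$, and for $t\le h$,
$$\Pr(C>t\mid X,A,Z,U)=S^\circ(t\mid X,A,Z)\exp\Big\{-\int_0^t\alpha_A(s\mid X,U)\,ds\Big\},$$
$$\alpha_a(t\mid X,U)=k_a(t,X)+g(t,X,U).$$
The functions $k_1,k_{-1},g$ are bounded and unknown. The offset $S^\circ$ is a known or identified survival function with $S^\circ(0\mid\cdot)=1$ and $S^\circ(h\mid\cdot)\ge M_c>0$.

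**Remark 1.** Three offsets are of interest.

- Taking $S^\circ=S_C$ and $\alpha\equiv0$ gives the model of Cui et al.
- Taking $S^\circ\equiv1$ suits a blinded trial, in which assignment affects dropout only through treatment. The reason for censoring need not be recorded.
- If one recorded cause of censoring is ignorable given $(X,A,Z)$, its survival function serves as $S^\circ$, and $\alpha$ describes the remaining dropout.

We next define an observable counterpart of $\alpha_a$. For a random variable $\zeta$, let
$$\mathbb E_a(\zeta\mid X)=\mathbb E\left\{\frac{ZA\,\mathbb 1(A=a)\,\zeta}{\delta(X)\Pr(Z\mid X)}\ \Big|\ X\right\}.$$
Suppressing the conditioning variables in $S^\circ$, put
$$R(t)=\frac{\mathbb 1(Y>t)}{S^\circ(t)},\qquad N(t)=1-R(t)-\frac{\Delta\,\mathbb 1(Y\le t)}{S^\circ(Y-)} .$$
When $S^\circ\equiv1$, these are the at-risk indicator and the censoring counting process. With the convention $0/0=0$, define
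$$r_a(t\mid X)=\mathbb E_a\{R(t)\mid X\},\qquad \lambda_a(t\mid X)=\frac{\partial_t\,\mathbb E_a\{N(t)\mid X\}}{r_a(t\mid X)},$$
$$K_a(t\mid X)=\exp\Big\{-\int_0^t\lambda_a(s\mid X)\,ds\Big\},\qquad P_a=r_a/K_a .$$
The derivative exists almost everywhere by Lemma 1 below. The curves $K_a$ and $P_a$ are the product-limit curves for censoring and survival formed from instrument contrasts. Such contrasts are familiar from the analysis of compliers (Frangakis and Rubin, 1999; Abadie, 2003). Under Assumption 3, $P_a$ is in general a biased survival curve.

**Assumption 4.** *(Regular contrasts)* Either $\alpha\equiv0$, or the following hold almost surely: $r_a(t\mid X)>0$ for $t<h$ and $a=\pm1$; both $\lambda_a$ are uniformly bounded; and $P_1(\cdot\mid X)$ is nonincreasing.

**Assumption 5.** *(Bounded influence on censoring)* $|\alpha_{-1}(t\mid X,U)-\lambda_{-1}(t\mid X)|\le\sigma$ for almost every $t<h$, almost surely.

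**Remark 2.** The second alternative in Assumption 4 involves only identified quantities. It holds whenever $q\ge0$ and $\mathbb E\{qS_a(t\mid X,U)\mid X\}>0$ for $t<h$. In that case $\lambda_a$ is a weighted average of $\alpha_a$ over $U$. Assumption 5 then holds if each $g(t,X,\cdot)$ ranges over an interval of length $\sigma$. Bounding a latent quantity relative to its observable counterpart follows the sensitivity model of Tan (2006).

For a continuously differentiable, nondecreasing time scale $\psi$ with $\psi(0)=0$, define the weight and the score
$$W_\psi=\frac{ZA\,\Delta\,\psi(Y)}{S^\circ(Y-\mid X,A,Z)\,K_A(Y\mid X)\,\delta(X)\Pr(Z\mid X)},\qquad \theta_\psi(X)=\mathbb E(AW_\psi\mid X).$$
We write $W_\sigma$ and $\theta_\sigma$ when $\psi$ is the scale (1.1).

**Theorem 1.** *Under Assumptions 1 and 3–5, there is a function $c$ such that*
$$\theta_\sigma(X)=\mathbb E\Big\{\int_0^h c(t,X,U)\,q(X,U)\,\gamma(t\mid X,U)\,dt\ \Big|\ X\Big\},\qquad e^{-\sigma h}\le c\le e^{\sigma h}. \tag{2.2}$$
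*Suppose that Assumption 2 also holds. Let $\mathcal D$ be any class, and let $\tilde d$ denote any maximizer of $\mathbb E[W_\sigma\mathbb 1\{A=d(X)\}]$ over $\mathcal D$.*

*(i) For every $d\in\mathcal D$,*
$$V(d)-V(\tilde d)\le\mathbb E\big[\tanh(\sigma h)\{B_+(X)+B_-(X)\}\,\mathbb 1\{d(X)\neq\tilde d(X)\}\big].$$
*If $\sigma=0$, then*
$$\arg\max_{d\in\mathcal D}V(d)=\arg\max_{d\in\mathcal D}\mathbb E[W_\sigma\mathbb 1\{A=d(X)\}]. \tag{2.3}$$

*(ii) Suppose that almost surely either $\max(B_+,B_-)>e^{2\sigma h}\min(B_+,B_-)$ or $B_+=B_-=0$. Then $\operatorname{sign}\theta_\sigma=\operatorname{sign}\tau$, and (2.3) holds for every class that contains a global OTR.*

*(iii) If $\min(B_+,B_-)=0$ almost surely, then*
$$\mathrm{Reg}(\tilde d)\le e^{2\sigma h}\inf_{d\in\mathcal D}\mathrm{Reg}(d).$$

Under the assumptions of Cui et al., take $S^\circ=S_C$, $\alpha\equiv0$ and $\sigma=0$. Then $K_a\equiv1$, and (2.3) is (2.1). Thus Theorem 1 contains their theorem with no added condition.

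The reason for (2.2) is that $k_a$ does not change the distribution of $U$ among those at risk. The two contrasts can differ in composition only because treatment has changed survival, so the bias in $P_1-P_{-1}$ is driven by the treatment effect itself. Selection at time $t$ distorts the curves at all later times, and a time scale that favors early survival keeps this distortion from reversing the sign.

For the global OTR, one can dispense with both Assumption 2 and knowledge of $\sigma$. We use sign conditions similar to those of Han (2021), imposed on whole survival curves.

**Corollary 1.** *Suppose that Assumptions 1, 3 and 4 hold and that $q>0$ almost surely. Suppose also that, for each $x$, $\gamma(t\mid x,u)$ is either nonnegative for all $(t,u)$ or nonpositive for all $(t,u)$. Then the global OTR is identified by*
$$\operatorname{sign}\tau(X)=\lim_{\sigma\to\infty}\operatorname{sign}\theta_\sigma(X),$$
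*and the limit is reached at a finite $\sigma$.*

The ordering of the curves holds in proportional hazards, additive hazards and accelerated failure time models given $(X,U)$, provided that $X$ determines the direction of the effect. The baseline survival curve and the size of the effect may depend on $U$ in any way.

### 2.3 Doubly robust learning of OTR

The weight $W_\sigma$ requires the contrast hazard $\lambda_a$. Although $\lambda_a$ is not the true censoring hazard, the augmentation of Robins and Rotnitzky (1992), also used by Cui et al., protects against its misspecification. Define
$$\mu_a(t\mid X)=\psi_\sigma(t)P_a(t\mid X)+\int_t^h\psi_\sigma'(s)P_a(s\mid X)\,ds .$$
Let $\tilde\lambda_a(t\mid X)$ and $\tilde m_a(t\mid X)$ be bounded working models for $\lambda_a$ and $\mu_a/P_a$. Put $\tilde K_a(t\mid X)=\exp(-\int_0^t\tilde\lambda_a)$ and
$$Q=\frac{\Delta\,\psi_\sigma(Y)}{S^\circ(Y-)\tilde K_A(Y\mid X)}+\int_{(0,h]}\frac{\tilde m_A(t\mid X)}{\tilde K_A(t\mid X)}\big\{dN(t)-R(t)\tilde\lambda_A(t\mid X)\,dt\big\}.$$
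The augmented weight is $W^{DR}=ZAQ/\{\delta(X)\Pr(Z\mid X)\}$.

**Theorem 2.** *Under Assumptions 1, 3 and 4, with $S^\circ$, $\delta$ and $\Pr(Z\mid X)$ correctly specified,*
$$\mathbb E(AW^{DR}\mid X)-\theta_\sigma(X)=\sum_{a=\pm1}a\int_0^h\frac{K_a}{\tilde K_a}\,(\lambda_a-\tilde\lambda_a)(\tilde m_aP_a-\mu_a)\,dt .$$
*Hence Theorem 1 holds with $W^{DR}$ in place of $W_\sigma$ if, for each $a$, either $\tilde\lambda_a=\lambda_a$ or $\tilde m_aP_a=\mu_a$.*

When $\alpha\equiv0$ and $\tilde\lambda_a\equiv0$, the augmentation has mean zero given $(X,A,Z)$, so $\tilde m$ may also depend on $Z$. Taking $\sigma=0$, $S^\circ=S_C$ and $\tilde m=\mathbb E(T\mid T>t,X,A,Z)$ gives Theorem 2 of Cui et al.

Learning remains a weighted classification problem. The empirical welfare argument of Kitagawa and Tetenov (2018) gives the following bound.

**Corollary 2.** *Assume the conditions of Theorem 1(iii), and let $\mathcal D$ be countable with VC dimension $v\ge1$. Let $\hat W$ be a weight fitted on an auxiliary sample, with $|\hat W|\le M$. Let $\hat\theta(X)$ be the mean of $A\hat W$ given $X$ and that sample. If $\hat d$ maximizes $\sum_{i=1}^n\hat W_i\mathbb 1\{A_i=d(X_i)\}$ over $\mathcal D$ on $n$ new independent observations, then, for a universal constant $c_0$,*
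$$\mathbb E\,\mathrm{Reg}(\hat d)\le e^{2\sigma h}\inf_{d\in\mathcal D}\mathrm{Reg}(d)+e^{\sigma h}\Big\{c_0M\sqrt{v/n}+\mathbb E|\hat\theta(X)-\theta_\sigma(X)|\Big\}.$$

In the setting of Theorem 2, the last term is controlled by a product of two estimation errors.

## 3. A Comparison with Ordinary Censoring Weights and Choice of Time Scale

We now show that neither of our two changes to (2.1) can simply be omitted. Fix $\sigma>0$, and let $\mathcal P_\sigma$ be the set of laws that satisfy Assumptions 1–5 with $S^\circ\equiv1$.

An analyst who uses (2.1) computes $S_C$ from the observed censoring hazard given $(X,A,Z)$. This conditions on the treatment taken, and the distribution of $U$ differs across the four $(A,Z)$ cells. A bias can then arise even when treatment has no effect.

**Proposition 1.** *For every $\sigma>0$, there is a law in $\mathcal P_\sigma$ with $q\equiv1$, $T_1\le T_{-1}$ almost surely and $\tau<0$, under which the criterion in (2.1), computed in this way, is uniquely maximized by treating everyone.*

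Under the same law, $W_\sigma$ selects the OTR by Theorem 1(ii).

Contrast weights remove the bias when treatment has no effect, but they do not by themselves preserve the sign of a nonzero effect. Let $\mathcal P_\sigma^+$ consist of the laws in $\mathcal P_\sigma$ with $q\gamma\ge0$ and $\tau>0$.

**Proposition 2.** *Let $\psi$ be continuously differentiable and nondecreasing on $[0,h]$, with $\psi(0)=0$.*

*(i) We have $\theta_\psi\ge0$ throughout $\mathcal P_\sigma^+$ if and only if*
$$\psi'(t)\ge\sigma\{\psi(h)-\psi(t)\}\quad\text{for all }t\in[0,h].$$
*For $\psi(t)=t$, this holds if and only if $\sigma h\le1$.*

*(ii) If $\kappa>0$ and $\kappa e^{-\sigma h}\le\theta_\psi/\tau\le\kappa e^{\sigma h}$ throughout $\mathcal P_\sigma^+$, then $\psi=\kappa\psi_\sigma$.*

The target is the restricted mean survival time throughout. The scale $\psi_\sigma$ is only a device for learning the regime that maximizes it.

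## 4. Optimality of the Guarantees

Proposition 2 compares weights of one particular form. The next theorem applies to every method, because it exhibits laws that no amount of data can distinguish.

**Theorem 3.** *Let $\sigma>0$ and $1<\Gamma<e^{\sigma h}$. In each part below, the two laws have perfect compliance and the same observed distribution.*

*(i) There are two laws in $\mathcal P_\sigma$ with $B_+=\Gamma^2B_->0$ under the first and $B_-=\Gamma^2B_+>0$ under the second. Each constant regime therefore loses $\frac{\Gamma^2-1}{\Gamma^2+1}(B_++B_-)$ to the other under one of these laws.*

*(ii) There are two laws in $\mathcal P_\sigma^+$ and a class $\mathcal D$ of two regimes such that each $d\in\mathcal D$ satisfies $\mathrm{Reg}(d)=\Gamma^2\min_{d'\in\mathcal D}\mathrm{Reg}(d')>0$ under one of these laws.*

*(iii) Suppose that $g$ may also depend on $a$, subject to $|\alpha_a-\lambda_a|\le\sigma$ for $a=\pm1$, and that the other assumptions are kept. Then there are two laws with $\tau\neq0$ such that $T_1\ge T_{-1}$ almost surely under the first and $T_1\le T_{-1}$ almost surely under the second.*

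In parts (i) and (ii), any procedure choosing between the two regimes incurs the stated loss with probability at least $1/2$ under one of the laws, whatever the sample size. Letting $\Gamma\uparrow e^{\sigma h}$ shows that the constants in all three parts of Theorem 1 are the best possible. Part (iii) shows that the additive form of $\alpha_a$ cannot be dropped from Corollary 1, however small $\sigma$ is.

## 5. Discussion

We have extended the IV identification of optimal regimes to censoring that depends additively on treatment and on the unmeasured confounder. The extension keeps the classification form of the original theorem, admits a doubly robust version and has optimal worst-case constants.

Several limitations remain. First, any direct effect of the instrument on censoring must be captured by the identified offset. Second, the guarantees for restricted classes require the analyst to supply $\sigma$. Any upper bound is valid, but a larger one weakens the constants and puts more weight on early follow-up. Third, Theorem 3 concerns the worst case over the model, and we have not characterized the identified set for each observed distribution. Finally, our results are theoretical, and the numerical behavior of the method remains to be studied.

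## Supplementary Material

In S1, and wherever a conditional score is computed, we fix $X=x$ and suppress it. Put $G_a(t\mid U)=\exp\{-\int_0^t\alpha_a(s\mid U)\,ds\}$. Given $x$, the weight $q$ is bounded, and the paths of $N$ have uniformly bounded variation. This justifies interchanging expectations and time integrals.

### S1. Two lemmas

**Lemma 1.** *Under Assumptions 1 and 3,*
$$r_a(t)=\mathbb E\{qG_a(t)S_a(t)\},\qquad \mathbb E_aN(t)=\int_0^t\mathbb E\{q\alpha_a(s)G_a(s)S_a(s)\}\,ds. \tag{S1}$$
*If Assumption 4 also holds, then for every bounded measurable $f$,*
$$\mathbb E_a\Big\{\frac{\Delta f(Y)}{S^\circ(Y-)}\Big\}=-\int_{(0,h]}fK_a\,dP_a. \tag{S2}$$

*Proof.* Suppose that $\zeta$ is bounded and that $\mathbb E(\zeta\mid A=a,Z,U)=b(U)$ does not depend on $Z$. Since $Z\perp\!\!\!\perp U\mid X$,
$$\mathbb E_a\zeta=\frac a\delta\,\mathbb E\Big\{b(U)\sum_{z=\pm1}z\Pr(A=a\mid Z=z,U)\Big\}=\mathbb E\{q\,b(U)\}.$$

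Given $(A=a,Z,U)$, the time $T$ has survival function $S_a$ and is independent of $C$. The conditional means of $R(t)$ and $\Delta\mathbb 1(Y\le t)/S^\circ(Y-)$ are therefore $G_a(t)S_a(t)$ and $-\int_{(0,t]}G_a\,dS_a$. By integration by parts, the conditional mean of $N(t)$ is $\int_0^t\alpha_aG_aS_a\,ds$. None of these depends on $Z$, which proves (S1).

Let
$$D_a(t)=\mathbb E_a\Big\{\frac{\Delta\mathbb 1(Y\le t)}{S^\circ(Y-)}\Big\}=-\mathbb E\Big(q\int_{(0,t]}G_a\,dS_a\Big).$$
Under either alternative of Assumption 4, $\partial_t\mathbb E_aN=\lambda_ar_a$. Hence $r_a(t)=1-D_a(t)-\int_0^t\lambda_ar_a\,ds$, and
$$dP_a=(dr_a+\lambda_ar_a\,dt)/K_a=-dD_a/K_a .$$
This is (S2). ∎

The same calculations justify Remark 2. Under its conditions, (S1) shows that $r_a>0$ and that $\lambda_a$ is a weighted average of $\alpha_a$. Since $q\ge0$, the function $D_a$ is nondecreasing, so $P_a$ is nonincreasing.

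**Lemma 2.** *Suppose that Assumptions 1 and 3 and the second alternative of Assumption 4 hold. Define*
$$\xi(t\mid U)=\alpha_{-1}(t\mid U)-\lambda_{-1}(t),\qquad L(t\mid U)=e^{-\int_0^t\xi(s\mid U)\,ds},\qquad \rho(t)=\int_t^h\psi'(s)\frac{P_1(s)}{P_1(t)}\,ds .$$
*Then $0\le\rho(t)\le\psi(h)-\psi(t)$, and*
$$\theta_\psi=\mathbb E\int_0^h q\,\gamma(t\mid U)\,L(t\mid U)\,\{\psi'(t)+\xi(t\mid U)\rho(t)\}\,dt. \tag{S3}$$

*Proof.* The bounds on $\rho$ hold because $P_1$ is positive and nonincreasing on $[0,h)$.

Apply (S2) with $f=\psi/K_a$ and integrate by parts. Since $\psi(0)=0$ and $P_a(h)=0$,
$$\theta_\psi=\int_0^h\psi'(t)\{P_1(t)-P_{-1}(t)\}\,dt. \tag{S4}$$
By (S1) and the definition of $\lambda_a$, for almost every $t$,
$$\mathbb E\{qG_aS_a(\alpha_a-\lambda_a)\}=0. \tag{S5}$$

First take $a=-1$. Since $L=G_{-1}/K_{-1}$, (S1) and (S5) give
$$P_{-1}=\mathbb E(qLS_{-1}),\qquad \mathbb E(qLS_{-1}\xi)=0. \tag{S6}$$

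For $a=1$, put
$$J(t)=\exp\int_0^t(\lambda_1-\lambda_{-1}-k_1+k_{-1})\,ds .$$
This function does not depend on $U$. The additive form of $\alpha_a$ gives $G_1/K_1=JL$ and $\alpha_1-\lambda_1=\xi-J'/J$. Thus $P_1=J\,\mathbb E(qLS_1)$, and (S5) becomes
$$J\,\mathbb E(qLS_1\xi)=(J'/J)P_1 .$$
By (S6), $\mathbb E(qLS_1\xi)=\mathbb E(qL\gamma\xi)$. Therefore $J'/J^2=\mathbb E(qL\gamma\xi)/P_1$. Since $J(0)=1$, for $t<h$ we obtain
$$P_1(t)-P_{-1}(t)=\mathbb E(qL\gamma)(t)+P_1(t)\Big\{1-\frac1{J(t)}\Big\}=\mathbb E(qL\gamma)(t)+\int_0^t\frac{P_1(t)}{P_1(s)}\,\mathbb E(qL\gamma\xi)(s)\,ds .$$
Insert this into (S4). The integrand is bounded, so Fubini's theorem gives (S3). ∎

### S2. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Note that $\psi_\sigma'(t)=\cosh\{\sigma(h-t)\}$.

If $\alpha\equiv0$, then $K_a\equiv1$ and $P_a=\mathbb E(qS_a)$ by (S1). Identity (S4) uses only (S2), so (2.2) holds with $c=\psi_\sigma'\in[1,e^{\sigma h}]$.

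Otherwise, apply Lemma 2 and set $c=L(\psi_\sigma'+\xi\rho)$. Assumption 5 gives $|\xi|\le\sigma$. Hence
$$|\xi(t)\rho(t)|\le\sigma\{\psi_\sigma(h)-\psi_\sigma(t)\}=\sinh\{\sigma(h-t)\}.$$
It follows that
$$e^{-\sigma(h-t)}\le\psi_\sigma'(t)+\xi(t)\rho(t)\le e^{\sigma(h-t)},\qquad e^{-\sigma t}\le L(t)\le e^{\sigma t}.$$
Multiplying these inequalities proves (2.2).

Now restore $X$ and impose Assumption 2, so that $\tau=B_+-B_-$. Since $\mathbb 1\{A=d(X)\}=\{1+Ad(X)\}/2$,
$$\mathbb E[W_\sigma\mathbb 1\{A=d(X)\}]=\tfrac12\mathbb EW_\sigma+\tfrac12\mathbb E(d\,\theta_\sigma),\qquad V(d)=\tfrac12\mathbb E(T_1+T_{-1})+\tfrac12\mathbb E(d\,\tau). \tag{S7}$$

(i) Let $\bar\theta=\theta_\sigma/\cosh(\sigma h)$. The bounds on $c$ give $|c/\cosh(\sigma h)-1|\le\tanh(\sigma h)$. Therefore
$$|\bar\theta-\tau|\le\tanh(\sigma h)(B_++B_-).$$
The optimality of $\tilde d$ gives $\mathbb E\{(d-\tilde d)\bar\theta\}\le0$. Hence
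$$V(d)-V(\tilde d)\le\tfrac12\mathbb E\{(d-\tilde d)(\tau-\bar\theta)\}\le\mathbb E\{|\tau-\bar\theta|\,\mathbb 1(d\ne\tilde d)\},$$
which proves the inequality. If $\sigma=0$, then $\theta_\sigma=\tau$, and (S7) gives (2.3).

(ii) By (2.2),
$$e^{-\sigma h}B_+-e^{\sigma h}B_-\le\theta_\sigma\le e^{\sigma h}B_+-e^{-\sigma h}B_- . \tag{S8}$$
Under the stated condition, $\theta_\sigma$ and $B_+-B_-$ therefore have the same sign. If $\mathcal D$ contains a global OTR, both sides of (2.3) equal $\{d\in\mathcal D:d(X)\tau(X)=|\tau(X)|\text{ almost surely}\}$.

(iii) Here (S8) shows that the signs agree and that $e^{-\sigma h}|\tau|\le|\theta_\sigma|\le e^{\sigma h}|\tau|$. Put $\mathrm{Reg}_\sigma(d)=\mathbb E\{|\theta_\sigma|\mathbb 1(d\neq d^*)\}$. Since $\mathrm{Reg}(d)=\mathbb E\{|\tau|\mathbb 1(d\ne d^*)\}$,
$$e^{-\sigma h}\mathrm{Reg}(d)\le\mathrm{Reg}_\sigma(d)\le e^{\sigma h}\mathrm{Reg}(d). \tag{S9}$$
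By (S7), $\tilde d$ minimizes $\mathrm{Reg}_\sigma$ over $\mathcal D$. Thus, for every $d\in\mathcal D$,
$$\mathrm{Reg}(\tilde d)\le e^{\sigma h}\mathrm{Reg}_\sigma(\tilde d)\le e^{\sigma h}\mathrm{Reg}_\sigma(d)\le e^{2\sigma h}\mathrm{Reg}(d).\qquad∎$$

*Proof of Corollary 1.* Both $\alpha_{-1}$ and $\lambda_{-1}$ are bounded, so Assumption 5 holds for all sufficiently large $\sigma$. For these values, (2.2) holds with $cq>0$. Given $X$, the function $\gamma$ has one sign. Hence $\theta_\sigma$ and $\tau=\mathbb E(\int_0^h\gamma\,dt\mid X)$ have the same sign and vanish together. ∎

### S3. Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Fix $a$ and put $H=K_a/\tilde K_a$. Then $H(0)=1$ and $H'=-H(\lambda_a-\tilde\lambda_a)$. By Lemma 1 and the identity $\partial_t\mathbb E_aN=\lambda_ar_a$,
$$\mathbb E_aQ=-\int_{(0,h]}\psi_\sigma H\,dP_a+\int_0^h\tilde m_aHP_a(\lambda_a-\tilde\lambda_a)\,dt .$$
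Integration by parts gives $\mu_a(t)=-\int_{(t,h]}\psi_\sigma\,dP_a$. Writing $H(t)=1+\int_0^tH'$ and applying Fubini's theorem, the first term above equals $\mu_a(0)+\int_0^hH'\mu_a\,dt$. Hence
$$\mathbb E_aQ-\mu_a(0)=\int_0^hH(\lambda_a-\tilde\lambda_a)(\tilde m_aP_a-\mu_a)\,dt .$$
Multiply by $a$ and sum. The stated formula follows because $\mathbb E(AW^{DR}\mid X)=\sum_aa\,\mathbb E_aQ$ and, by (S4), $\theta_\sigma=\sum_aa\,\mu_a(0)$. As in (S7), a weight affects the maximizers only through its conditional score, which proves the last assertion. ∎

*Proof of Corollary 2.* Condition on the auxiliary sample. Let $\mathbb P_n$ and $\mathbb P$ denote the empirical mean and the mean over a new observation, and put
$$\epsilon_n=\sup_{d\in\mathcal D}|(\mathbb P_n-\mathbb P)\{A\hat Wd(X)\}|.$$
For a VC class of dimension $v$ multiplied by a fixed function bounded by $M$, the standard maximal inequality gives $\mathbb E\epsilon_n\le c_0M\sqrt{v/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).

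For $d\in\mathcal D$, empirical optimality gives $\frac12\mathbb P\{(d-\hat d)\hat\theta\}\le\epsilon_n$. Therefore
$$\mathrm{Reg}_\sigma(\hat d)-\mathrm{Reg}_\sigma(d)=\tfrac12\mathbb P\{(d-\hat d)\theta_\sigma\}\le\epsilon_n+\mathbb P|\hat\theta-\theta_\sigma| .$$
Apply (S9), take the infimum over $d$, and take expectations. ∎

### S4. Proofs of Propositions 1 and 2

In all remaining constructions, $S^\circ\equiv1$ and $Z$ is a fair coin independent of $(X,U)$. Treatment, potential outcomes and censoring are generated from their stated conditional laws with independent noise. Unless specified otherwise, $X$ is constant. In each case $q\equiv1$, and survival to $h$ has positive probability under both treatments. Thus Assumptions 1, 2 and 4 hold.

*Proof of Proposition 1.* Fix $t_0\in(0,h)$. Let $U$ be uniform on $\{0,1\}$, and let
$$\Pr(A=1\mid Z,U)=U/2+\mathbb 1(Z=1)/4,$$
so that $\tilde\delta\equiv1/4$. If $U=1$, set $T_1=T_{-1}=t_0$. If $U=0$, set $T_{-1}=h$, and let $T_1$ equal $t_0$ with probability $\varepsilon$ and $h$ otherwise. Let the censoring hazard be $\sigma U\mathbb 1(t<t_0)$. By Remark 2, this law is in $\mathcal P_\sigma$. It has $T_1\le T_{-1}$ and $\tau=-\varepsilon(h-t_0)/2$.

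Within a cell $(A,Z)$, ordinary censoring weights reproduce the product-limit mean. This mean is $h-(h-t_0)f_{AZ}$, where $f_{AZ}$ is the fraction failing among those at risk at $t_0$. Put $b=e^{-\sigma t_0}<1$. At $\varepsilon=0$,
$$\mathbb E(f_{AZ}\mid Z=-1)=\frac14+\frac34\cdot\frac b{2+b},\qquad \mathbb E(f_{AZ}\mid Z=1)=\frac12\Big(\frac{3b}{1+3b}+\frac b{3+b}\Big).$$
The score of the weight in (2.1) is $4(h-t_0)$ times the first quantity minus the second, that is,
$$4(h-t_0)\{\mathbb E(f_{AZ}\mid Z=-1)-\mathbb E(f_{AZ}\mid Z=1)\}=\frac{2(h-t_0)(1-b)(3-b)}{(2+b)(1+3b)(3+b)}>0 .$$
The score is continuous in $\varepsilon$, so it remains positive for small $\varepsilon>0$. The criterion then selects $d\equiv1$. ∎

*Proof of Proposition 2.* The condition in (i) is sufficient by Lemma 2, because it gives $\psi'+\xi\rho\ge0$. When $\alpha\equiv0$, sufficiency follows from (S4).

For the other claims, we show that, for every $s\in(0,h)$ and $j=\pm1$, the number
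$$e^{j\sigma s}\big[\psi'(s)+j\sigma\{\psi(h)-\psi(s)\}\big] \tag{S10}$$
is a limit of ratios $\theta_\psi/\tau$ over $\mathcal P_\sigma^+$.

Take $s'\in(s,h)$ and $0<w\le e^{-\sigma h}/2$. Let $A=Z$, and let $U\in\{0,1\}$ with $\Pr(U=1)=w$. Set $(T_{-1},T_1)=(s,s')$ if $U=1$, and $T_{-1}=T_1=h$ if $U=0$. In both arms, let the censoring hazard be $\sigma+\xi(t\mid U)$, where
$$\xi(t\mid1)=-j\sigma\mathbb 1(t<s)+j\sigma\mathbb 1(s\le t<s'),\qquad \xi(t\mid0)=\frac{j\sigma we^{j\sigma t}}{1-we^{j\sigma t}}\,\mathbb 1(t<s).$$
Both functions are bounded in absolute value by $\sigma$, so the hazard is nonnegative.

For $t<s$, the at-risk masses of the two classes are $e^{-\sigma t}we^{j\sigma t}$ and $e^{-\sigma t}(1-we^{j\sigma t})$, which sum to $e^{-\sigma t}$. For $t\ge s$, only the class $U=0$ is at risk in arm $-1$, and its hazard is $\sigma$. Thus $\lambda_{-1}\equiv\sigma$. It follows that $\xi$ is the function in Lemma 2 and that the law belongs to $\mathcal P_\sigma^+$.

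Here $\tau=w(s'-s)$, and (S3) gives
$$\frac{\theta_\psi}\tau=\frac1{s'-s}\int_s^{s'}e^{j\sigma(2s-t)}\{\psi'(t)+j\sigma\rho(t)\}\,dt .$$
On $[0,h)$, the curve $P_1$ is constant except for one drop at $s'$. The size of this drop is the share of the class $U=1$ in the risk set, which is at most $2we^{\sigma h}$. Hence $\rho(t)\to\psi(h)-\psi(t)$ uniformly as $w\to0$. Letting $w\to0$ and then $s'\downarrow s$ gives (S10).

Taking $j=-1$ in (S10) proves necessity in (i), with the endpoints following by continuity. For $\psi(t)=t$, the condition reads $1\ge\sigma(h-t)$ for all $t$, that is, $\sigma h\le1$.

For (ii), put $\ell(y)=\psi(h)-\psi(h-y)$. The assumed bounds and (S10) with $s=h-y$ give
$$\ell'(y)+\sigma\ell(y)\le\kappa e^{\sigma y},\qquad \ell'(y)-\sigma\ell(y)\ge\kappa e^{-\sigma y}.$$
Multiply the first inequality by $e^{\sigma y}$ and the second by $e^{-\sigma y}$, and integrate using $\ell(0)=0$. The first yields $\ell(y)\le\kappa\sinh(\sigma y)/\sigma$, and the second yields the reverse inequality. Since $\psi(0)=0$, we conclude that $\psi=\kappa\psi_\sigma$. ∎

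### S5. Proof of Theorem 3

Let $A=Z$, $t_0=\sigma^{-1}\log\Gamma<h$ and $w=1/(4\Gamma)$. Every survival time below equals $t_0$ or $h$.

All three parts use one censoring mechanism. Divide an arm into a reference class $0$ and at most two further classes $i$, each with a sign $j_i=\pm1$. For $0\le t\le t_0$, put
$$p_i(t)=we^{j_i\sigma(t_0-t)}\quad(i\ne0),\qquad p_0(t)=1-\sum_{i\neq0}p_i(t).$$
Give each class $i$, including class $0$, the initial probability $p_i(0)$. Let its censoring hazard be $\sigma-p_i'(t)/p_i(t)$ before $t_0$ and zero afterwards.

Since $\sum_{i\ne0}p_i\le1/2$, every class satisfies $|p_i'/p_i|\le\sigma$, so the hazards are nonnegative. The probability of being in class $i$ and uncensored at $t\le t_0$ is $e^{-\sigma t}p_i(t)$. This has three consequences.

- The observed censoring hazard is $\sigma\mathbb 1(t<t_0)$, and every class hazard is within $\sigma$ of it.
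- Each class $i\ne0$ forms a fraction $w$ of the risk set at $t_0$. The observed law therefore does not depend on the signs $j_i$.
- The population share of a class $i\neq0$ is $w\Gamma^{j_i}$.

(i) Let $U\in\{0,1,2\}$ be the class, and use the same mechanism in both arms. Set $(T_{-1},T_1)$ equal to $(h,h)$, $(t_0,h)$ and $(h,t_0)$ in classes $0$, $1$ and $2$, respectively. The law is in $\mathcal P_\sigma$, with
$$B_+=(h-t_0)w\Gamma^{j_1},\qquad B_-=(h-t_0)w\Gamma^{j_2}.$$
The choices $(j_1,j_2)=(1,-1)$ and $(-1,1)$ give the two laws. The wrong constant regime loses $|B_+-B_-|$, which is the stated amount.

(ii) Use the construction in (i) without class $2$, and let $X$ be uniform on $\{-1,1\}$. Take $j_1=X$ under the first law and $j_1=-X$ under the second. Then $\tau(X)=(h-t_0)w\Gamma^{j_1}>0$. Let $\mathcal D$ consist of $d(x)=x$ and $d(x)=-x$. The regret of either regime is half the effect in the stratum that it leaves untreated. The two regrets have ratio $\Gamma^2$, and their order is reversed between the two laws.

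(iii) Let $U$ be uniform on $(0,1)$ and fix $\eta=\pm1$. Set $T_a=t_0$ if $U\le w\Gamma^{-\eta a}$, and $T_a=h$ otherwise. In arm $a$, apply the mechanism with the single nonreference class $\{T_a=t_0\}$ and the sign $-\eta a$. Then $|\alpha_a-\lambda_a|\le\sigma$ in both arms, and the observed law does not depend on $\eta$. For $\eta=1$, we have $T_1\ge T_{-1}$ and $\tau>0$. For $\eta=-1$, both inequalities are reversed. ∎

## References

Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. *Journal of Econometrics 113*, 231–263.

Athey, S. and S. Wager (2021). Policy learning with observational data. *Econometrica 89*, 133–161.

Crommen, G., J. Beyhum, and I. Van Keilegom (2024). An instrumental variable approach under dependent censoring. *TEST 33*. arXiv:2208.04184.

Crommen, G., J. Beyhum, and I. Van Keilegom (2025). Estimation of the complier causal hazard ratio under dependent censoring. arXiv:2504.02096.

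Cui, Y., J. Guo, W. Li, F. Tanser, and D. Xiang (preprint). Learning optimal treatment regimes with survival data under imperfect compliance: An instrumental variable approach. *Statistica Sinica*, SS-2024-0420. doi:10.5705/ss.202024.0420.

Cui, Y. and E. Tchetgen Tchetgen (2021a). On a necessary and sufficient identification condition of optimal treatment regimes with an instrumental variable. *Statistics & Probability Letters 178*, 109180.

Cui, Y. and E. Tchetgen Tchetgen (2021b). A semiparametric instrumental variable approach to optimal treatment regimes under endogeneity. *Journal of the American Statistical Association 116*, 162–173.

DiRienzo, A. G. and S. W. Lagakos (2001). Effects of model misspecification on tests of no randomized treatment effect arising from Cox's proportional hazards model. *Journal of the Royal Statistical Society, Series B 63*, 745–757.

Frangakis, C. E. and D. B. Rubin (1999). Addressing complications of intention-to-treat analysis in the combined presence of all-or-none treatment-noncompliance and subsequent missing outcomes. *Biometrika 86*, 365–379.

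Han, S. (2021). Comment: Individualized treatment rules under endogeneity. *Journal of the American Statistical Association 116*, 192–195.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica 86*, 591–616.

Lo, S. M. S. and R. A. Wilke (2017). Identifiability of the sign of covariate effects in the competing risks model. *Econometric Theory 33*, 1186–1217.

Martinussen, T. and S. Vansteelandt (2020). Instrumental variables estimation with competing risk data. *Biostatistics 21*, 158–171.

Martinussen, T., S. Vansteelandt, E. J. Tchetgen Tchetgen, and D. M. Zucker (2017). Instrumental variables estimation of exposure effects on a time-to-event endpoint using structural cumulative survival models. *Biometrics 73*, 1140–1149.

Qian, M. and S. A. Murphy (2011). Performance guarantees for individualized treatment rules. *Annals of Statistics 39*, 1180–1210.

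Qiu, H., M. Carone, E. Sadikova, M. Petukhova, R. C. Kessler, and A. Luedtke (2021). Optimal individualized decision rules using instrumental variable methods. *Journal of the American Statistical Association 116*, 174–191.

Robins, J. M. and A. Rotnitzky (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 297–331. Birkhäuser.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association 101*, 1619–1637.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, Y., D. Frauen, J. Schweisthal, M. Schröder, and S. Feuerriegel (2025). Assessing the robustness of heterogeneous treatment effects in survival analysis under informative censoring. arXiv:2510.13397.

Xia, J., Z. Zhan, and J. Zhang (2022). Estimating optimal treatment regimes in survival contexts using an instrumental variable. arXiv:2210.05538.

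Ying, A. (2024). Proximal survival analysis to handle dependent right censoring. *Journal of the Royal Statistical Society, Series B 86*. arXiv:2208.07014.

Zhao, Y., D. Zeng, E. B. Laber, R. Song, M. Yuan, and M. R. Kosorok (2015). Doubly robust learning for estimating individualized treatment with censored data. *Biometrika 102*, 151–168.

Zhao, Y., D. Zeng, A. J. Rush, and M. R. Kosorok (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association 107*, 1106–1118.
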